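# Separating conversion from prevention in causal mediation analysis with competing events

Claude

*Autonomous unpublished manuscript*

**Abstract.** An immune marker can change the risk of an asymptomatic first infection by preventing such infections, by preventing the symptomatic infections that compete with them, or by converting symptomatic infections into asymptomatic ones. Existing mediation analyses do not separate these mechanisms. We decompose the mediated effect exactly into mechanism effects, defined by how a participant's first event switches as the marker moves between its two potential values. The definition involves no intervention on a competing event, and it is essentially the only attribution that can be identified. We characterize identification completely through the graph of permitted switches. Without frailty, a mechanism effect is identified if and only if its edge lies on no cycle. Under an arbitrary time-varying shared frailty, a conversion effect is identified if and only if the graph is also disconnected, as when one event type does not respond to the marker. An unidentified effect can take every real value. Under monotonicity, we obtain sharp bounds that allow for unmeasured common causes of the events. We also construct root-$n$ estimators that attain the nonparametric efficiency bound.

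## 1 Introduction

### 1.1 Mechanisms of protection; applications

Causal mediation analysis asks how a treatment produces its effect. In vaccine trials the mediator is an immune marker. Correlates analyses estimate the share of efficacy that the marker carries, and the risk that would follow from setting it to a given level (Gilbert et al., 2022, 2023).

A further question arises when infections are of several types. Take asymptomatic first infection as the endpoint and symptomatic first infection as the competing event. Deng et al. (2026) describe three ways in which a marker can change this risk. It can prevent an asymptomatic infection. It can prevent a symptomatic infection, which leaves the participant at risk. Or it can convert a symptomatic infection into an asymptomatic one. The distinction matters because a converted participant is still infected, and because a protective marker can raise the risk of the endpoint. We determine when trial data can tell these mechanisms apart.

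### 1.2 Conversion and prevention in the presence of competing events

Direct effects under competing events are usually defined by intervening on the competing event (Young et al., 2020; Valtanen et al., 2026) or by splitting the treatment into components (Stensrud et al., 2022). Deng et al. (2026) add a mediator and obtain a mediated, a direct and a competing effect.

Their formula exchanges one type-specific hazard at a time, so it does not register conversion. Suppose that a vaccine turns every infection from symptomatic to asymptomatic, leaves infection times unchanged, and does not act through the marker. If the infection risk is $F$, the total effect is $F$ and their competing effect is $F^2/2$. At $F=4\%$, the formula calls 98% of the effect direct.

Deng et al. (2026) leave two related problems open. The first is to divide the mediated effect among the events in a way that respects sharp nulls. The marker is a recanting witness for this division (Avin et al., 2005). Known responses to recanting witnesses include randomized analogues, which can violate sharp nulls (Miles, 2023) or leave a remainder (Díaz, 2024), and bounds (Levis and Bonvini, 2026).

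The second problem is to combine principal strata defined by the mediator (Frangakis and Rubin, 2002) with strata defined by the events, and to determine what is then identified. Event strata have been studied for post-infection outcomes (Hudgens and Halloran, 2006; Codi et al., 2026) and for asymptomatic infection (Rogawski McQuade et al., 2025).

### 1.3 Our contribution

We solve the first problem for a scalar mediator. We answer the second for effects that attribute a change in risk to a mechanism.

First, we define mechanism effects from potential first events alone, and show that any identified attribution must agree with them (Theorem 1). Second, we give necessary and sufficient conditions for identification, for every graph of mechanisms and under three conditions on frailty (Theorem 2, the main result). Under the no-frailty condition, any two of the three mechanisms above can be separated when the third is absent, but all three cannot. Third, we derive sharp bounds under monotonicity (Theorems 3 and 5) and efficient estimators (Theorem 4).

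Several ingredients are borrowed. Integrating local effects is the idea of Aumann and Shapley (1974), which Kawakami and Tian (2026) apply to natural effects of a continuous treatment. Attention to units at the margin follows Heckman and Vytlacil (2005), and our weights are those of Angrist and Imbens (1995). Writing a derivative as a count of pivotal events goes back to Russo (1981). Kline and Tartari (2016) bound flows between finitely many states from their marginals. Ashby et al. (2025) use a vaccine-irrelevant infection to remove shared frailty from a hazard ratio. Our sensitivity model is patterned on Tan (2006).

## 2 Decomposing the mediated effect on the type-specific risk

### 2.1 Notation

Let $X$ denote baseline covariates and $A\in\{0,1\}$ the treatment. The mediator $M\in[0,1]$ is measured before any event and has potential values $M^0,M^1$. There are $J\ge2$ event types, and follow-up ends at $t^*$. The first event is $Z=(T,\Delta)\in(0,t^*]\times\{1,\dots,J\}$, or $Z=(\infty,0)$ if there is none. We observe $X$, $A$, $M$ and $Z$, the last subject to right censoring at time $T_c$.

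Fix a treatment level $a$. Let $Z(m)=\{T(m),\Delta(m)\}$ be the potential first event under treatment $a$ and mediator level $m$. The primary type is $k$, and $Y(m)=I\{\Delta(m)=k\}$. The natural effect through the mediator is
$$\mathrm{NME}=E\{Y(M^1)-Y(M^0)\}.$$
For $a=0$ this is the mediated effect of Deng et al. (2026) at time $t^*$.

**Assumption 1 (Standard assumptions).** For some $c>0$:

(i) $A$, the pair $(M^0,M^1)$ and the path $Z(\cdot)$ are mutually independent given $X$.

(ii) $M=M^A$, $Z=Z(M)$ when $A=a$, and $T_c\perp Z\mid A,M,X$.

(iii) $\pi_b(X)=P(A=b\mid X)\ge c$ for $b=0,1$, and $P(T_c\ge t^*\mid A,M,X)\ge c$. The law of $M$ given $(A=a,X)$ is at least $c$ times Lebesgue measure on $[0,1]$.

(iv) Given $X=x$, $Z(m)$ has type-specific hazards $\lambda_l(t,m,x)\in[c,1/c]$. They are continuously differentiable in $m$, with $|\partial_m\lambda_l|\le1/c$.

Part (i) excludes unmeasured confounding of the treatment and the mediator. It places no restriction on common causes of the different event types. Assumption 1 identifies $\lambda=(\lambda_1,\dots,\lambda_J)$ and
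$$w(m,x)=P(M^1\ge m\mid X=x)-P(M^0\ge m\mid X=x).$$

We often suppress $(m,x)$. A subscript $C$ denotes a sum over the types in a set $C$, and a subscript $+$ a sum over all types. Put
$$S(t)=e^{-\int_0^t\lambda_+},\qquad f_l=S\lambda_l,\qquad v(t)=\frac1{S(t)}\int_t^{t^*}f_k(u)\,du .$$
Thus $v(t)$ is the remaining type-$k$ risk of someone who is event-free at $t$. Let $y_l=I(l=k)$, $V_0=v$, and $V_l=y_l$ for $l\ge1$. Finally, write
$$\mathcal E[g]=E\int_0^1\!\int_0^{t^*}w(m,X)\,g(t,m,X)\,dt\,dm .$$

### 2.2 Switches and mechanism effects

Call a jump of $m\mapsto Z(m)$ a *switch*. Its *pivot* is the earlier of the two event times, $t=\min\{T(m-),T(m)\}$. Let $i$ and $j$ be the types of event occurring at time $t$ before and after the jump, with $0$ standing for no event at $t$. We speak of an $i\to j$ switch, with *mechanism* $\{i,j\}$.

If $i,j\ge1$, the switch is a *conversion*: the event keeps its time and changes its type. Mechanism $\{0,j\}$ is *prevention* of a type-$j$ event, or its reverse. In that case we call the later of the two first events the *successor*. It may equal $(\infty,0)$.

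**Assumption 2 (Switches).**

(i) $Z(\cdot)$ is a right-continuous step function with finitely many jumps.

(ii) Given $X=x$, the expected number of $i\to j$ switches with pivot in $dt$ and level in $dm$ is $r_{ij}(t,m,x)\,dt\,dm$, with $r_{ij}$ bounded.

(iii) When $0\in\{i,j\}$, the successors of these switches have bounded type-specific hazards $h^{ij}_l(u\mid t,m,x)$ for $t<u\le t^*$.

Part (i) is the substantive condition. It describes a marker that changes what happens at an exposure, but not when the exposure occurs. Switches may run in either direction.

For a mechanism $e$, let $Y_e(m)$ be the sum of the jumps $Y(u)-Y(u-)$ over switches with mechanism $e$ at levels $u\le m$. The *mechanism effect* is
$$\theta_e=E\{Y_e(M^1)-Y_e(M^0)\}.$$

For each participant, the contributions add up to $Y(M^1)-Y(M^0)$. Hence $\mathrm{NME}=\sum_e\theta_e$. Moreover, $\theta_e=0$ if no participant has a switch with mechanism $e$ between $M^0$ and $M^1$, so the sharp null is respected. Only mechanisms containing $0$ or $k$ can change $Y$. We call them *active*.

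In our running example, type $k=1$ is asymptomatic and type 2 is symptomatic. The three mechanisms of Section 1.1 are $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$. An infection that first loses its symptoms and then disappears as the marker rises contributes to both $\theta_{12}$ and $\theta_{01}$.

### 2.3 Mechanism graphs and frailty

A *model* consists of Assumptions 1 and 2, a graph $\mathcal G$ on $\{0,\dots,J\}$ whose edges are the permitted mechanisms, and one of three conditions on successors.

- **(S) No frailty.** $h^{ij}(u\mid t,m,x)=\lambda(u,m,x)$.
- **(F) Shared frailty.** The vector $h^{ij}(u\mid t,m,x)$ is an unknown nonnegative multiple of $\lambda(u,m,x)$. The multiple may depend on all the arguments.
- **(U) Unrestricted frailty.** No further condition is imposed.

Condition (S) is sequential ignorability for participants at the margin: someone who is just spared an event faces the same hazards as others at risk. Unlike independence of latent event times, it allows conversion.

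**Example 1.** Given $X$, let exposures follow a Poisson process with a random rate $U(t)$ that is bounded above and away from zero. Each exposure carries an independent random step function, with bounded jump rates, that maps $m$ to an outcome in $\{0,\dots,J\}$. The law of this function may depend on $X$ and on the exposure time. Let $Z(m)$ be the first exposure with a nonzero outcome. Then (F) holds whatever the law of the process $U$, and (S) holds if $U$ is determined by $X$.

One could attribute effects to mechanisms in other ways. Let $N(m,m')$ count the switches between levels $m$ and $m'$. Call a measurable function $g\{m,m',Z(\cdot)\}$ a *valid score* for $e$ if it meets two conditions:

- $|g|\le K N(m,m')$ for some constant $K$;
- $g=Y_e(m')-Y_e(m)$ whenever $N(m,m')\le1$.

The second condition asks only that a participant with a single switch be attributed to the mechanism of that switch.

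**Theorem 1 (Uniqueness).** *Let $g$ be a valid score for $e$. If $E[g\{M^0,M^1,Z(\cdot)\}]$ is identified throughout a model, then it equals $\theta_e$ throughout that model.*

**Remark 1 (Principal strata).** One valid score is $Y(m')-Y(m)$ times the indicator that $Z(m)$ and $Z(m')$ differ by mechanism $e$. Its mean is a principal effect, weighted by stratum size, for strata defined jointly by $(M^0,M^1)$ and the two first events. By Theorem 1, this effect is unidentified in any model where it can differ from $\theta_e$. The theorem also shows that when $\theta_e$ is unidentified, changing to another valid score cannot help.

### 2.4 Point identification

Let $q_{ij}=r_{ij}-r_{ji}$ be the net flow from $i$ to $j$. Let $S^{ij}(u\mid t)$ be the survival function of the successor, and $v^{ij}(t)$ the probability that it has type $k$. Define
$$
\begin{aligned}
D(u)&=\sum_{j\ge1}\int_0^u\{r_{j0}(t)S^{j0}(u\mid t)-r_{0j}(t)S^{0j}(u\mid t)\}\,dt,\\
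H_l(u)&=\sum_{j\ge1}\int_0^u\{r_{j0}(t)(S^{j0}h_l^{j0})(u\mid t)-r_{0j}(t)(S^{0j}h_l^{0j})(u\mid t)\}\,dt .
\end{aligned}
$$
Here $D(u)$ is the net mass of participants who were spared an event before $u$ and are still event-free. The quantity $H_l(u)$ is the rate at which they have type-$l$ events. Identities in $(t,m,x)$ are understood to hold almost everywhere.

**Lemma 1 (Balance equations).** *(a) Under Assumptions 1 and 2, for $i,j\ge1$,*
$$\theta_{ij}=\mathcal E[q_{ij}(y_j-y_i)],\qquad \theta_{0j}=\mathcal E[q_{0j}y_j+r_{j0}v^{j0}-r_{0j}v^{0j}].\tag{1}$$
*Moreover $D=\partial_mS$, and*
$$\partial_mf_l=\sum_{i=0}^Jq_{il}+H_l,\qquad l=1,\dots,J.\tag{2}$$

*(b) Conversely, take an observed law that arises under Assumption 1, and bounded $(r,h)$ that solve (2). Some causal law satisfying Assumptions 1 and 2 has these rates and successor hazards and induces that observed law.*

The joint law of $(M^0,M^1)$ does not appear in (1), so the recanting witness causes no difficulty. Part (b) shows that (2) contains all the information in the data.

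An edge is a *bridge* if it lies on no cycle. For a bridge $e$, deleting $e$ splits its component into two parts. Write $e=\{i,j\}$ so that the part $C$ containing $j$ does not contain $0$.

**Theorem 2 (Identification).** *Let $e$ be an active edge of $\mathcal G$. Consider any observed law that is compatible with the model and for which $w$ is not zero almost everywhere.*

*(a) Under (S), $\theta_e$ is identified if and only if $e$ is a bridge. In that case*
$$\theta_e=\mathcal E\big[S\,(\partial_m\lambda_C)(V_j-V_i)\big].\tag{3}$$

*(b) Under (F), $\theta_e$ is identified if and only if $e$ is a bridge, $\mathcal G$ is disconnected, and, when $0\in e$, no other edge contains $0$. In that case, for any component $R$ that does not contain $0$,*
$$
\theta_e=\begin{cases}
\mathcal E\big[(y_j-y_i)\,f_C\,\partial_m\log(\lambda_C/\lambda_R)\big], & i\ge1,\\[2pt]
\mathcal E\big[y_j\,f_C\,\partial_m\log(\lambda_C/\lambda_R)+f_k\,\partial_m\log f_R\big], & i=0.
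\end{cases}\tag{4}
$$

*(c) Under (U), $\theta_e$ is identified if and only if either $e$ is the only active edge, or $0$ is isolated and $e$ is a bridge.*

*Whenever $\theta_e$ is not identified, every real value of $\theta_e$ is compatible with the observed law.*

Table 1 applies the theorem to the running example.

**Table 1.** Mechanism effects that are identified for asymptomatic first infection.

| Graph | Interpretation | (S) | (F) |
|---|---|---|---|
| Star $1-0-2$ | No conversion | Both | Neither |
| Chain $0-1-2$ | Symptoms vanish before the infection does | Both | Neither |
| Triangle | All three mechanisms | None | None |
| Chain and an isolated type 3 | Type 3 does not respond to the marker | Both | Both |

On the star, (3) gives $\theta_{0j}=\mathcal E[S(\partial_m\lambda_j)(y_j-v)]$, and the same formula holds for any number of types. This divides the mediated effect of Deng et al. (2026) among the events, exactly and with sharp nulls respected.

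On the chain, (3) gives
$$\theta_{12}=-\mathcal E[S\,\partial_m\lambda_2],\qquad \theta_{01}=\mathcal E[S\,(\partial_m\lambda_+)(1-v)].$$
With an isolated third type, such as infection by an unrelated pathogen, (4) gives
$$\theta_{12}=-\mathcal E[f_2\,\partial_m\log(\lambda_2/\lambda_3)].$$
This last formula holds for any exposure process $U$ in Example 1, and it uses only first events.

## 3 Sharp bounds

Unidentified effects are unbounded in Theorem 2 because flows can circulate. Monotonicity rules this out. Let $\vec{\mathcal G}$ be a directed acyclic graph on $\{0,\dots,J\}$ with no arc leaving $0$, and let $\Gamma\ge1$.

**Assumption 3 (Monotonicity and bounded frailty).** (i) $r_{ij}=0$ unless $i\to j$ is an arc of $\vec{\mathcal G}$. (ii) Successor hazards satisfy $\lambda_l/\Gamma\le h_l^{j0}\le\Gamma\lambda_l$.

Under part (i), raising the marker never brings the first event forward. Part (ii) allows unmeasured common causes of any form, including ones that affect the event types differently. The case $\Gamma=1$ is (S).

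For each $(t,m,x)$, let $\mathcal P$ be the set of pairs $(r,h)$ in which $r\ge0$ is supported on the arcs, $h\in\prod_l[\lambda_l/\Gamma,\Gamma\lambda_l]$, and
$$\sum_i(r_{il}-r_{li})+h_l\,\partial_mS=\partial_mf_l,\qquad l=1,\dots,J.\tag{5}$$

**Theorem 3 (Sharp bounds).** *(a) An observed law that arises under Assumption 1 is compatible with Assumptions 1–3 if and only if $\mathcal P$ is nonempty almost everywhere.*

*(b) For such a law, let $\theta=\sum_e\beta_e\theta_e$. If $\Gamma>1$, suppose that $\beta_e=0$ on prevention edges. The identified set of $\theta$ is the closed interval with upper endpoint*
$$E\int_0^1\!\int_0^{t^*}\max_{(r,h)\in\mathcal P}\Big\{w\sum_{i\to j}\beta_{ij}\,r_{ij}(V_j-V_i)\Big\}\,dt\,dm .$$
*The lower endpoint is obtained by replacing the maximum with the minimum.*

Each integrand is the value of a finite linear program. The combined prevention effect equals NME minus the conversion effects, so it too is sharply bounded for every $\Gamma$.

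**Corollary 1 (All three mechanisms).** *Let $J=2$ and $k=1$, with arcs $2\to1$, $1\to0$ and $2\to0$. Put*
$$b_l=S\,\partial_m\lambda_l-(\Gamma-1)\lambda_l\,\partial_mS .$$
*The observed law is compatible with Assumptions 1–3 if and only if $\partial_mS\ge0$, $b_2\le0$ and $b_1+b_2\le0$. If in addition $w\ge0$, the sharp bounds on the conversion effect are*
$$\mathcal E[\max(b_1,0)]\le\theta_{12}\le\mathcal E[-b_2].$$

The data therefore establish conversion exactly when $\partial_m\log\lambda_1>(\Gamma-1)\,\partial_m\log S$ on a set of positive measure where $w>0$. The frailty term in $b_l$ is quadratic in the hazards, while the first term is linear. For fixed $\Gamma$, frailty thus has little influence on these bounds when infections are rare.

## 4 Efficient estimation and inference

Suppose now that $M$ has a bounded density $p_b(m\mid x)$ given $A=b$ and $X=x$. Let $\langle\cdot,\cdot\rangle$ be the $L_2(dt)$ inner product of $\mathbb R^J$-valued functions. Formulas (3) and (4) both have the form
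$$\theta=E\int_0^1w\,\langle\alpha(\lambda),\partial_m\lambda\rangle\,dm.\tag{6}$$
The maps $\alpha$ are listed in Supplementary Material E. Let $\dot\alpha$ be the derivative of $\alpha$ at $\lambda$, and $\dot\alpha^*$ its adjoint. Define
$$\gamma=(p_1-p_0)\,\alpha+w\,(\dot\alpha^*-\dot\alpha)\,\partial_m\lambda,$$
$$\Psi(m,x)=\int_0^m\langle\alpha,\partial_m\lambda\rangle(u,x)\,du,\qquad \bar\Psi_b(x)=\int_0^1\Psi(m,x)\,p_b(m\mid x)\,dm .$$
Let $N_l$ be the observed type-$l$ counting process, $\tilde T=\min(T,T_c)$, and $S_c(t,m,x)=P(T_c\ge t\mid A=a,M=m,X=x)$.

**Lemma 2.** *In the nonparametric model for the observed data, the efficient influence function of (6) is $\phi-\theta$, where*
$$
\begin{aligned}
\phi={}&\frac{I(A=a)}{\pi_a(X)p_a(M\mid X)}\sum_{l}\int_0^{t^*}\frac{\gamma_l(t,M,X)}{(SS_c)(t,M,X)}\{dN_l(t)-I(\tilde T\ge t)\lambda_l(t,M,X)\,dt\}\\
&+\sum_{b=0}^1(2b-1)\Big[\frac{I(A=b)}{\pi_b(X)}\{\Psi(M,X)-\bar\Psi_b(X)\}+\bar\Psi_b(X)\Big].
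\end{aligned}
$$

Split $n$ independent observations into two halves. Fit $(\pi,p,\lambda,S_c)$ on each half and evaluate $\phi$ on the other (Chernozhukov et al., 2018). Let $\widehat\theta$ be the average of the $n$ fitted values. Let $\epsilon_\pi$, $\epsilon_p$, $\epsilon_c$, $\epsilon_\lambda$ and $\epsilon_\lambda'$ be the $L_2(dt\times dm\times P_X)$ errors for $\pi$, $p$, $S_c$, $\lambda$ and $\partial_m\lambda$.

**Theorem 4 (Asymptotic normality).** *Suppose that the fitted functions obey the same smoothness and boundedness conditions as the true ones, with fixed constants. Suppose that all five errors are $o_P(1)$, and that*
$$\epsilon_\pi\epsilon_p+\epsilon_\lambda(\epsilon_\lambda+\epsilon_\lambda'+\epsilon_p+\epsilon_\pi+\epsilon_c)=o_P(n^{-1/2}).\tag{7}$$
*Then $\sqrt n(\widehat\theta-\theta)\to N\{0,\operatorname{var}(\phi)\}$ in distribution. The sample variance of the fitted values is consistent for $\operatorname{var}(\phi)$.*

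The estimand involves a derivative of the hazard. That derivative may be estimated slowly, because its error enters (7) only through a product.

## 5 Extensions

### 5.1 Controlled effects

Replacing $(M^0,M^1)$ by constants $m_0<m_1$ in the definition of $\theta_e$ amounts to taking $w=I(m_0<m\le m_1)$. Theorems 2 and 3 then decompose the controlled risk difference between the two levels, with the same proofs. Only arm $a$ is used. These results therefore apply when the marker is identically zero under placebo.

### 5.2 The effect not through the mediator

Take $a=0$, and let $Z^{b,m}$ and $Y^{b,m}$ refer to treatment $b$ and level $m$. If $Z^{0,m}\ne Z^{1,m}$, the pair is a single switch in the sense of Section 2.2. Let $\theta_e^{\rm dir}$ be the mean of $Y^{1,M^1}-Y^{0,M^1}$ times the indicator that this switch, at $m=M^1$, has mechanism $e$. The total effect is then $\sum_e(\theta_e+\theta_e^{\rm dir})$. Below, superscripts $0$ and $1$ on $\lambda$, $f$, $S$ and $v$ indicate the arm.

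**Theorem 5.** *Let Assumption 1 hold for both arms, with the two paths taken jointly in part (i), and let $M^1$ have density $p_1$. Suppose that, for almost every $m$, the switches between arms follow the arcs of $\vec{\mathcal G}$ and their successor hazards are within a factor $\Gamma$ of $\lambda^1$. Then Theorem 3 holds for the effects $\theta_e^{\rm dir}$ after two changes:*

- *replace $(\partial_mf_l,\ \partial_mS,\ \lambda,\ v,\ w)$ by $(f_l^1-f_l^0,\ S^1-S^0,\ \lambda^1,\ v^1,\ p_1)$;*
- *add the constraints $\sum_jr_{lj}\le f_l^0$, $l=1,\dots,J$, to $\mathcal P$.*

*If Assumptions 2 and 3 also hold for arm $0$, the bounds for the mediated and unmediated parts can be attained simultaneously.*

## 6 Discussion

Whether a mechanism can be identified depends on two features of the mechanism graph. A cycle permits flows that the data cannot detect. A component that does not contain $0$ supplies an equation that removes a shared frailty. This has a consequence for design: recording an event type that is insensitive to the marker can replace an untestable no-frailty assumption with the weaker assumption of a shared frailty.

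The graph must come from subject knowledge. Under (S), every connected graph fits every observed law (Supplementary Material C), so the data cannot choose between the star and the chain. When the choice is in doubt, Corollary 1 allows all three mechanisms at once.

Our results require a scalar mediator, no unmeasured mediator–outcome confounding, and conversions that preserve the event time. When $\Gamma>1$, we bound the combined prevention effect but not its division among types. Inference for the bounds and the finite-sample behavior of the estimators remain to be studied.

## Supplementary material

We condition on $X=x$ except when taking the outer expectation.

### A. Proofs of Lemma 1 and Example 1

**Lemma 1(a).** The difference $Y_e(M^1)-Y_e(M^0)$ is the sum, over switches with mechanism $e$ at levels $m$, of
$$\{I(M^1\ge m)-I(M^0\ge m)\}\{Y(m)-Y(m-)\}.$$
By Assumption 1(i), the first factor can be replaced by $w(m,x)$ in expectation. A conversion $i\to j$ changes $Y$ by $y_j-y_i$. A switch $j\to0$ changes it by $v^{j0}-y_j$ on average, and a switch $0\to j$ by $y_j-v^{0j}$. This proves (1).

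For a Borel set $B\subset(0,t^*]$, the change in $I\{T(m)\in B,\Delta(m)=l\}$ over an interval of levels is the sum of its jumps. Events at the pivot contribute $\int_B\sum_iq_{il}\,dt$ per unit of $m$ in expectation. Successors contribute $\int_BH_l\,dt$. This proves (2).

By Fubini's theorem, $D(u)=\int_0^u(\sum_jq_{j0}-H_+)\,dt$. In the sum of (2) over $l$, conversions cancel, which leaves $\partial_mf_+=H_+-\sum_jq_{j0}$. Hence $D(u)=-\int_0^u\partial_mf_+\,dt=\partial_mS(u)$.

**Lemma 1(b).** Let $\mathcal Z$ be the space of first events, and $\mu_m$ the law on $\mathcal Z$ with hazards $\lambda(\cdot,m,x)$. The pair $(r,h)$ specifies a finite measure $\Pi_m(dz,dz')$, the intended rate of switches from $z$ to $z'$ at level $m$. Equation (2) says that
$$\partial_m\mu_m=\Pi_m(\mathcal Z,\cdot)-\Pi_m(\cdot,\mathcal Z)$$
away from $(\infty,0)$. Both sides have total mass zero, so they also agree at $(\infty,0)$.

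Take as reference measure Lebesgue measure on each copy of $(0,t^*]$, plus a unit atom at $(\infty,0)$. The density of $\mu_m$ is bounded below, and the density of $\Pi_m(\cdot,\mathcal Z)$ is bounded above. Therefore
$$\Pi_m(dz,dz')=\mu_m(dz)\,\mathcal K_m(z,dz')$$
for a kernel $\mathcal K_m$ that is jointly measurable in $(m,x,z)$ and has total mass at most a constant $L$.

Draw $Z(0)$ from $\mu_0$. At each point $m$ of an independent Poisson process of rate $L$ on $[0,1]$, move according to $\mathcal K_m/L$, and stay put with the remaining probability. The marginal laws $\nu_m$ of this process solve
$$\nu_m=\mu_0+\int_0^m\{\nu_u\mathcal K_u-\mathcal K_u(\cdot,\mathcal Z)\,\nu_u\}\,du .$$
The laws $\mu_m$ solve the same equation. Thus $\|\nu_m-\mu_m\|\le2L\int_0^m\|\nu_u-\mu_u\|\,du$ in total variation norm, and Gronwall's inequality gives $\nu_m=\mu_m$. The mean measure of the jumps is then $\mu_m(dz)\mathcal K_m(z,dz')\,dm=\Pi_m(dz,dz')\,dm$, as required.

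Finally, take any causal law that satisfies Assumption 1 and induces the observed law. Keep its law of $(X,A,M^0,M^1)$, and its conditional laws, given $(A,M,X)$, of $T_c$ and of the first event in the other arm. Draw the new path independently given $X$. The observed law is unchanged. ∎

**Example 1.** Let $\eta_l(t,m)$ be the probability that an exposure at time $t$ has outcome $l$. Let $\nu_{ij}(t,m)$ be the jump rates of the outcome, and put $W(u)=\exp\{-\int_0^uU\eta_+\}$. Almost surely, no two exposures jump at the same level. A jump is a switch exactly when all earlier exposures have outcome $0$ at that level.

The Mecke formula states that $E\sum_{z\in\xi}g(z,\xi\setminus\{z\})=\int E\,g(z,\xi)\,\mu(dz)$ for a Poisson process $\xi$ with intensity measure $\mu$ and $g\ge0$ (Last and Penrose, 2017). Applying it given $U$ yields $r_{ij}=\nu_{ij}E\{U(t)W(t)\}$ and
$$h_l^{ij}(u\mid t)=\eta_l(u)\frac{E\{U(t)U(u)W(u)\}}{E\{U(t)W(u)\}},\qquad \lambda_l(u)=\eta_l(u)\frac{E\{U(u)W(u)\}}{E\{W(u)\}} .$$
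The two vectors are proportional, and they are equal when $U$ is not random. ∎

### B. Proof of Theorem 1

Fix a member of the model and its law of $Z(\cdot)$ given $X=x$. Put $\bar g(m,m')=E[g\{m,m',Z(\cdot)\}]$, so that $\bar g(m,m)=0$.

For levels $m,m',m''$, form two members of the model with this path law, degenerate $X$, randomized $A$ and no censoring. In both, with probability $1/2$, $M^0=M^1$ is uniform on $[0,1]$. Otherwise:

- in the first member, $(M^0,M^1)$ is equally likely to be $(m,m'')$ or $(m',m')$;
- in the second, it is equally likely to be $(m,m')$ or $(m',m'')$.

Each $M^b$ has the same law in both members, so the observed laws agree. Identification forces
$$\bar g(m,m'')=\bar g(m,m')+\bar g(m',m'').$$

Now divide the interval between $m$ and $m'$ into $s$ equal pieces, and let $N_1,\dots,N_s$ count the switches in each. Additivity and validity of the score give
$$\big|\bar g(m,m')-E\{Y_e(m')-Y_e(m)\}\big|\le(K+1)\,E\sum_{i=1}^sN_i\,I(N_i\ge2).$$
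For each path, the sum is zero once $s$ is large. It is dominated by the integrable variable $N(0,1)$, so the right side tends to zero. Hence $\bar g(m,m')=E\{Y_e(m')-Y_e(m)\}$. Averaging over $(M^0,M^1,X)$ with Assumption 1(i) completes the proof. ∎

### C. Proof of Theorem 2

**Sufficiency.** Let $e=\{i,j\}$ be a bridge. In the sum of (2) over $l\in C$, flows within $C$ cancel. Therefore
$$q_{ij}=\partial_mf_C-H_C.\tag{8}$$

Under (S), $H_l=\lambda_lD=\lambda_l\,\partial_mS$ and $v^{j0}=v^{0j}=v$. So $q_{ij}=S\,\partial_m\lambda_C$, and (1) gives (3).

Under (F), $H_l=\kappa\lambda_l$ for a scalar function $\kappa$ that does not depend on $l$. Summing (2) over $R$ gives $\partial_mf_R=\kappa\lambda_R$. Hence $H_l=f_l\,\partial_m\log f_R$, and (8) becomes
$$q_{ij}=f_C\,\partial_m\log(\lambda_C/\lambda_R).$$
This proves (4) for $i\ge1$. If $\{0,j\}$ is the only edge at $0$, Fubini's theorem gives $\int(r_{j0}v^{j0}-r_{0j}v^{0j})\,dt=\int H_k\,dt$. So
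$$\theta_{0j}=\mathcal E[q_{0j}y_j+H_k],\tag{9}$$
which proves (4) for $i=0$.

Under (U), if $e$ is the only active edge, then $\theta_e=\mathrm{NME}$. If $0$ is isolated, there are no successors and part (a) applies.

**Necessity.** Two systems $(r,h)$ can be superposed by adding their rates and mixing their successor laws in proportion to those rates. The quantities $q$, $H$ and $\theta_e$ then add. The hazard of a mixture is a weighted average of the component hazards, so (S), (F) and (U) are each preserved.

Call a bounded system *null* if $\sum_iq_{il}+H_l=0$ for all $l\ge1$. Let $\omega(m,x)$ be the time integral of its integrand for $\theta_e$ in (1). Reversing all of its switches, with the same successor laws, changes the sign of $\omega$.

Suppose that the model admits a null system with $\omega\ne0$ everywhere. Multiply it by $s\cdot\operatorname{sign}(w\omega)$, where $s\in\mathbb R$ and a negative multiple means reversal. Superpose the result on a compatible system. By Lemma 1(b), the observed law is preserved, while $\theta_e$ changes by $s\,E\int|w\omega|\,dm$. So every real value is attained. It remains to construct such null systems.

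Consider net flows $q$ on $\mathcal G$. On each edge $\{0,j\}$, let a part $\rho_j$ of the flow $q_{j0}$ have successor $(\infty,0)$, which means successor hazard zero. Let the rest have successor hazard $\lambda$. Such a system satisfies (F), and it satisfies (S) if $\rho=0$. Put $B(t)=\int_0^t\sum_j\rho_j$. We claim that the system is null if
$$\sum_iq_{il}=B\lambda_l\quad\text{for all }l\ge1.\tag{10}$$
Indeed, (10) gives $\sum_j(q_{j0}-\rho_j)=-B\lambda_+-B'=-S\,(B/S)'$. Hence
$$H_l(u)=\lambda_l(u)\int_0^u\sum_j(q_{j0}-\rho_j)(t)\,\frac{S(u)}{S(t)}\,dt=-B(u)\lambda_l(u),$$
which proves the claim. We use four constructions.

1. *The edge $e$ lies on a cycle.* Take $\rho=0$ and a unit flow around the cycle. Then $\omega=\pm\int(V_j-V_i)\,dt$. This is nonzero because $e$ is active and $0<v<1$ on $(0,t^*)$.

2. *The edge is $e=\{0,j\}$ and there is another edge $\{0,j'\}$.* Take $q=0$, $\rho_j=1$ and $\rho_{j'}=-1$. Then $B=0$ and $\omega=-\int v\,dt\ne0$.

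3. *The graph is connected and $e$ is a bridge.* Take $\rho=1$ on one edge at $0$ and zero on the others, so that $B(t)=t$. Solve (10) along a spanning tree rooted at $0$. If $e$ is a conversion edge, $\omega=(y_j-y_i)\int t\lambda_C\,dt\ne0$. If $e$ is the only edge at $0$, then (9) gives $\omega=\int t(y_j\lambda_+-\lambda_k)\,dt$. This is nonzero because $J\ge2$.

4. *Condition (U) holds and there are edges $\{0,i\}$ and $\{j,k\}$ with $j\ge1$.* Use $i\to0$ switches at rate 1, whose successors have hazard 1 for type $k$ and zero for other types. Use $0\to i$ switches at rate 1, whose successors have hazard 1 for type $j$ and zero for other types. Then $H_k=-H_j=1-e^{-t}$. Adding $k\to j$ conversions at rate $1-e^{-t}$ makes the system null. The two edges have $\omega=\pm\int(1-e^{-t})\,dt\ne0$.

Construction 1 proves necessity in (a), and constructions 1–3 prove it in (b). For (c), a conversion edge is covered by construction 4 if $0$ is not isolated, and by construction 1 if it is not a bridge. A prevention edge that is not the only active edge is covered by construction 2 or 4. ∎

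We also verify the claim made in Section 6. If $\mathcal G$ is connected, solve $\sum_iq_{il}=S\,\partial_m\lambda_l$ along a spanning tree, and give all successors hazard $\lambda$. Then
$$D(u)=-S(u)\int_0^u\partial_m\lambda_+\,dt=\partial_mS(u),$$
so (2) holds. By Lemma 1(b), the observed law is compatible with (S).

### D. Proofs of Theorem 3, Corollary 1 and Theorem 5

**Theorem 3.** Under Assumption 3, all $r_{0j}$ vanish. Hence $D\ge0$ and $H_l=Dh_l$, where $h$ is a weighted average of successor hazards. Take $h=\lambda$ where $D=0$. Since $D=\partial_mS$, equation (2) shows that $(r,h)\in\mathcal P$. By (1),
$$\theta=\mathcal E\Big[\sum_{i\to j}\beta_{ij}r_{ij}(V_j-V_i)\Big].\tag{11}$$
This uses either $\Gamma=1$ or $\beta_e=0$ on prevention edges. So $\theta$ lies in the stated interval.

Conversely, a nonnegative flow on an acyclic graph is a sum of flows along paths from sources to sinks. Each $r_{ij}$ is therefore bounded by the total supply, which (5) bounds uniformly. Thus the sets $\mathcal P$ are uniformly bounded polytopes.

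Take any measurable selection $(r,h)$ from $\mathcal P$. Give every successor the hazard $h(u,m,x)$, whatever its pivot. Then
$$D'=\sum_jr_{j0}-h_+D,\qquad D(0)=0 .$$
Summing (5) over $l$ shows that $\partial_mS$ solves the same linear equation in time. Hence $D=\partial_mS$ and $H_l=h_l\,\partial_mS$, so (2) holds. Lemma 1(b) produces a compatible causal law, and this law satisfies (11).

The lexicographically smallest maximizer and minimizer of the linear program are semialgebraic functions of its coefficients, so they are measurable selections. This proves (a) and shows that both endpoints are attained. Convex combinations of these two selections attain the points in between. ∎

**Corollary 1.** Compatibility requires $\partial_mS=D\ge0$. Given this, $\tilde b_l=\partial_mf_l-h_l\,\partial_mS$ satisfies $\tilde b_l\ge b_l$, with equality at $h=\Gamma\lambda$. Equations (5) read
$$r_{10}=r_{21}-\tilde b_1,\qquad r_{20}=-\tilde b_2-r_{21}.$$
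So $r_{21}$ ranges over $[\max(\tilde b_1,0),-\tilde b_2]$. Each such interval is contained in $[\max(b_1,0),-b_2]$, which is the interval for $h=\Gamma\lambda$. It is nonempty exactly when $b_2\le0$ and $b_1+b_2\le0$. Now apply Theorem 3. ∎

**Theorem 5.** Let $r_{ij}(t)\,dt$ now be the probability of an $i\to j$ switch between the arms with pivot in $dt$, at a fixed level $m$. The argument for Lemma 1(a) gives
$$f_l^1-f_l^0=\sum_iq_{il}+H_l,\qquad D=S^1-S^0,$$
and gives (1) with $p_1$ in place of $w$. A switch out of type $l$ at time $t$ requires $Z^{0,m}=(t,l)$. Hence $\sum_jr_{lj}\le f_l^0$, and the bounds are valid as in Theorem 3.

Conversely, let $\mu_m^b$ be the law of $Z^{b,m}$. A feasible selection defines a measure $\Pi_m$ on pairs of first events. The differential equation used for Theorem 3 shows that
$$\mu_m^1-\mu_m^0=\Pi_m(\mathcal Z,\cdot)-\Pi_m(\cdot,\mathcal Z).$$
The added constraints give $\Pi_m(\cdot,\mathcal Z)\le\mu_m^0$. Placing the remaining mass $\mu_m^0-\Pi_m(\cdot,\mathcal Z)$ on the diagonal therefore yields a coupling of $\mu_m^0$ and $\mu_m^1$.

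Generate $Z^{1,m}$ from $Z^{0,m}$ according to this coupling, using one auxiliary uniform variable for all $m$. The construction works for any path $Z^{0,\cdot}$ with the correct marginals, including the paths constructed for Theorem 3. This gives simultaneous attainment. ∎

### E. Proofs of Lemma 2 and Theorem 4

Put $\chi_l=I(l\in C)-I(l\in R)\lambda_C/\lambda_R$. For (3) and the two cases of (4), respectively, $\alpha_l$ equals
$$I(l\in C)\,S\,(V_j-V_i),\qquad (y_j-y_i)\,S\chi_l,\qquad y_jS\chi_l+S\{I(l\in R)\lambda_k/\lambda_R-v\}.$$
The last expression uses $\int\lambda_k\,\partial_mS\,dt=-\int Sv\,\partial_m\lambda_+\,dt$. In each case, $\alpha(t)$ is a smooth function of $\lambda(t)$, $S(t)$ and $(Sv)(t)$.

The derivatives of $S(t)$ and $(Sv)(t)$ with respect to $\lambda_l(s)$ are the bounded kernels
$$-S(t)I(s<t)\qquad\text{and}\qquad y_lS(s)I(s>t)-(Sv)(s\vee t).$$
By the chain rule, $\dot\alpha$ is a multiplication operator plus an integral operator, both with bounded coefficients. Change $\lambda$ by $\delta$, keeping the hazards within fixed positive bounds. The coefficients at time $t$ then change by at most a constant times $|\delta(t)|+\|\delta\|_2$. Consequently
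$$\|\alpha(\lambda+\delta)-\alpha(\lambda)\|_2\lesssim\|\delta\|_2,\qquad \|\alpha(\lambda+\delta)-\alpha(\lambda)-\dot\alpha\delta\|_1\lesssim\|\delta\|_2^2,\tag{12}$$
and $\|\widehat\gamma-\gamma\|\lesssim\epsilon_\lambda+\epsilon_\lambda'+\epsilon_p$, where $\|\cdot\|$ is the norm of $L_2(dt\times dm\times P_X)$.

Let $\theta(\cdot)$ denote (6) as a function of the hazards, with the true $w$ and $P_X$. We have $w(0,x)=w(1,x)=0$ and $\partial_mw=p_0-p_1$. Integration by parts in $m$ gives
$$\int_0^1w\{\langle\dot\alpha\delta,\partial_m\lambda\rangle+\langle\alpha,\partial_m\delta\rangle\}\,dm=\int_0^1\langle\gamma,\delta\rangle\,dm .$$
Together with (12) and the boundedness of $\partial_m\lambda$, this yields
$$\theta(\lambda+\delta)-\theta(\lambda)=E\int_0^1\langle\gamma,\delta\rangle\,dm+O\big(\|\delta\|^2+\|\delta\|\,\|\partial_m\delta\|\big).\tag{13}$$

**Lemma 2.** The likelihood factors into the laws of $X$, of $A$ given $X$, and of $M$ given $(A,X)$, and the event and censoring hazards. Scores for different factors are orthogonal. Bounded perturbations that are smooth in $m$ have scores dense in the nonparametric tangent space.

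Perturbing $\lambda_l$ to $\lambda_l(1+\varepsilon g_l)$ in arm $a$ gives the score
$$I(A=a)\sum_l\int g_l\{dN_l-I(\tilde T\ge t)\lambda_l\,dt\}.$$
Its covariance with $\phi$ is $E\iint\sum_l\gamma_l\lambda_lg_l\,dt\,dm$. By (13), this is the derivative of $\theta$.

Since $\theta=E\{\bar\Psi_1(X)-\bar\Psi_0(X)\}$, the second line of $\phi$ represents the derivatives with respect to $p_0$, $p_1$ and $P_X$. The remaining factors do not affect $\theta$, and their scores are orthogonal to $\phi$. So $\phi-\theta$ is the unique gradient. ∎

**Theorem 4.** Condition on the training half, and put $\delta=\widehat\lambda-\lambda$. The second line of $\widehat\phi$ has mean
$$\theta(\widehat\lambda)+\sum_b(2b-1)\,E\Big[\Big(\frac{\pi_b}{\widehat\pi_b}-1\Big)\int\widehat\Psi\,(p_b-\widehat p_b)\,dm\Big]=\theta(\widehat\lambda)+O(\epsilon_\pi\epsilon_p).$$
The first line has mean
$$-E\int\Big\langle\frac{\pi_ap_aSS_c}{\widehat\pi_a\widehat p_a\widehat S\widehat S_c}\,\widehat\gamma,\ \delta\Big\rangle dm=-E\int\langle\gamma,\delta\rangle\,dm+O\{\epsilon_\lambda(\epsilon_\lambda+\epsilon_\lambda'+\epsilon_p+\epsilon_\pi+\epsilon_c)\}.$$
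Adding the two means and using (13) and (7) shows that the conditional bias is $o_P(n^{-1/2})$.

All fitted factors are bounded and $L_2$ consistent. The process $\sum_lN_l$ has at most one jump, with bounded intensity. Hence $\widehat\phi-\phi$ tends to zero in $L_2$, in probability. Chebyshev's inequality on each half now gives
$$\widehat\theta-\theta=\frac1n\sum_{i=1}^n(\phi_i-\theta)+o_P(n^{-1/2}).$$
The central limit theorem gives the limit law, and the same $L_2$ convergence gives consistency of the sample variance. ∎
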